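# Active Learning under Label Shift with Weak Predictors: The Exact Exponent for Symmetric Positive Definite Confusion Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Label shift is usually corrected by inverting the confusion matrix of a black box predictor, at a cost in labels that grows with the number of classes. We determine how many source labels an active learner needs when the number of classes is unrestricted and the predictor may be wrong most of the time. We assume bounded importance weights, unlimited unlabeled data, and a symmetric confusion matrix whose normalized eigenvalues are at least $\sigma\in(0,1)$. The minimax number of labels for expected target excess error $\varepsilon$ over $m$ hypotheses is then
$$\varepsilon^{-\max\{2,\ \pi/(4\arcsin\sqrt\sigma)\}+o(1)}\log m .$$
For $\sigma>\sin^2(\pi/8)\approx0.146$ it is $\Theta(\varepsilon^{-2}\log m)$, the order needed with labeled target data. The lower bound holds for all adaptive learners, including improper ones. Any label bound polynomial in $1/\varepsilon$ requires $\Omega(\log(1/\varepsilon))$ rounds of queries. For positive definite matrices without symmetry, with true class frequencies at most a constant times predicted ones, the exponent has order $1/\sigma$ instead of $1/\sqrt\sigma$.

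**Keywords:** Active Learning, Label Shift, Subsampling, Minimax Label Complexity

## 1. Introduction

Under *label shift*, the source and target share their class-conditional feature distributions but have different class frequencies. Zhao et al. (2021) studied an active learner that buys labels in the source and is evaluated on the target. Their method, ALLS, subsamples points by predicted label and corrects the remaining shift with importance weights estimated on a labeled holdout set. Their bounds contain a subsampling bias that need not vanish. They also scale with the inverse of the smallest singular value of the confusion matrix, which is at most $1/k$ for $k$ classes. These bounds say little about large label spaces, where the budget may be below $k$ and the available predictor is usually wrong.

We ask what the label complexity is in that regime, and answer the question for symmetric positive definite confusion matrices, bounded weights and unlimited unlabeled data. The answer is polynomial in $1/\varepsilon$ uniformly in $k$, with an explicit exponent determined by the smallest normalized eigenvalue $\sigma$. There is a phase transition at
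$$\sigma_*=\sin^2(\pi/8)=\frac{2-\sqrt2}{4}.$$
Above $\sigma_*$, an unknown shift costs only a constant factor in minimax label complexity. This range includes predictors with about 15% accuracy. Below $\sigma_*$, every learner pays a larger exponent, and our algorithm attains it.

The algorithm uses the subsampling operation of ALLS repeatedly: each observed label names the predicted class to sample next. The upper bound rests on starting these walks from their midpoints, and on a learned subsampling filter that serves all hypotheses at once. The lower bound rests on a comparison of Gaussian fields on trees that remains valid under adaptive exploration.

## 2. Background

**Learning under Label Shift.** Lipton et al. (2018) and Azizzadenesheli et al. (2019) estimate the confusion matrix and solve for the weights. Garg et al. (2020) relate this to maximum likelihood and calibration. Maity et al. (2020) give minimax rates for nonparametric classification, and Liu and Guo (2026) give optimal rates for continuous responses under smoothness assumptions. These works use passive samples. The closest work is Zhao et al. (2021), which proves upper bounds for active learning that deteriorate with $k$.

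**Linear Systems and Random Walks.** Solving a linear system by sampling its Neumann series goes back to von Neumann and Ulam (Forsythe and Leibler, 1950). Andoni et al. (2019) and Kwok et al. (2025) develop sublinear solvers for diagonally dominant systems, and the former prove hardness for general positive definite ones. For a confusion matrix, diagonal dominance means that each prediction is right more than half the time. The classical scheme applies there, and our subject is what happens below that level. We also draw on bidirectional estimation (Lofgren et al., 2016) and multilevel Monte Carlo (Giles, 2008).

**Polynomial Methods and Lower Bounds.** Using complex analysis to trade approximation error against coefficient size comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), which has a similar phase transition. Jin et al. (2023) use moment matching to prove lower bounds for spectrum estimation from nonadaptive walks. To handle adaptivity we use a factorization of tree kernels through common ancestors, as in Haagerup et al. (2010).

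## 3. The Midpoint Sampling Framework

**Setting.** The source $P$ and target $Q$ are distributions on $\mathcal X\times[k]$ with the same conditional laws of $X$ given $Y$. Write $p_y=P(Y=y)>0$ and $r_y=Q(Y=y)/p_y$. The learner is given a predictor $\phi:\mathcal X\to[k]$ and a finite class $H$ of classifiers. We model unlimited unlabeled data by also giving it $P_X$ and $Q_X$.

A query at $x$ returns an independent label from $P(\cdot\mid x)$. Our algorithms only query points drawn from bounded reweightings of $P_X$, so they can be run by filtering a source stream. With $\mathrm{acc}(h)=Q(h(X)=Y)$, the excess error of an output $\hat h$ is $\max_{h\in H}\mathrm{acc}(h)-\mathrm{acc}(\hat h)$. The output need not belong to $H$.

Let $C_{jy}=P(\phi(X)=j,Y=y)$ be the confusion matrix, and put $\hat p_j=P(\phi(X)=j)$. Define $\mathcal S(\sigma,W)$ as the set of instances, with any finite $k$, such that
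$$\max_y r_y\le W,\qquad C=C^\top,\qquad C\succeq\sigma\,\mathrm{diag}(p).\tag{1}$$
Symmetry gives $\hat p=p$. For equally frequent classes, the best $\sigma$ is $k$ times the smallest eigenvalue of $C$. The matrix is symmetric and positive semidefinite whenever $\phi(X)$ and $Y$ are conditionally i.i.d. given a latent variable. An example is a single tag sampled from a weak annotator's calibrated, unobserved beliefs.

**Algorithm Description.** Set $B_{jy}=C_{jy}/\hat p_j$ and $w_j=Q(\phi(X)=j)/\hat p_j$. The vector $w$ is known, and label shift gives $w=Br$. Labeling a source point with prediction $j$ samples row $j$ of the stochastic matrix $B$.

Fix $0<a<\min\{\sigma,1/2\}$ and put
$$s=\frac a{1-a},\qquad N=\frac{B-aI}{1-a},\qquad \langle f,f'\rangle=\sum_yp_yf_yf'_y .$$
By (1), $B_{jj}\ge\sigma$, so $N$ is stochastic. It is self-adjoint for this inner product, and its spectrum lies in $[0,1]$.

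Choose a polynomial $g$ that is small on $[0,1]$ and has $g(-s)=1$. Then
$$q(z)=\frac{1-g(z)^2}{(1-a)(z+s)}$$
is a polynomial, and $q(N)w=(I-g(N)^2)r$. Telescoping gives, for every vector $u$,
$$\langle u,r\rangle=\sum_{l=0}^{L-1}\big\langle g(N)^lu,\ g(N)^lq(N)w\big\rangle+\big\langle u,g(N)^{2L}r\big\rangle.\tag{2}$$
If $u$ lists the per-class accuracies of $h$, the left side is $\mathrm{acc}(h)$.

We estimate each summand by drawing a random class, the *midpoint*, and running two families of walks from it. One family ends by reading $w$, and the other ends by measuring $u$. Applying the whole polynomial on one side would give twice the exponent $\pi/(4\arcsin\sqrt\sigma)$. The two factors can be large at rare midpoints, so we screen midpoints at several scales.

**Algorithm 1** Midpoint Sampling (parameters are set in Appendix A)

> **Input:** $\phi$, $H$, $P_X$, $Q_X$, $\sigma$, $W$, $\varepsilon$.
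> 1. Label $T$ source points and learn a subsampling filter (Lemma 6).
> 2. Repeat $M$ times: for each $l<L$, average $n_l$ midpoint estimates (Lemma 9) of the $l$th summand of (2), then sum over $l$. The same labels are used for all $h\in H$.
>
> **Output:** the hypothesis whose $M$ estimates have the largest median.

**The medial distributions.** Zhao et al. call the distribution produced by subsampling *medial*. We need one for each class, because a walk ending at $y$ must measure accuracy on $y$, and the learner cannot request an example whose true label is $y$. Step 1 learns these distributions by multiplicative weights. The resulting importance-weighted measurements have bounded average second moment and bias $O(\varepsilon)$ for every hypothesis, however weak $\phi$ is. This step is analogous to the low-variance exploration distributions of Dudík et al. (2011).

## 4. Theoretical Analysis

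Let $\Lambda(\sigma,W,m,\varepsilon)$ be the infimum of all $n$ for which some learner, on every instance in $\mathcal S(\sigma,W)$ with $|H|\le m$, uses at most $n$ labels in expectation and has expected excess error at most $\varepsilon$. Throughout, $\sigma\in(0,1)$, $m\ge2$, $W\ge1$ and $\varepsilon<1/2$. Define
$$\chi(\sigma)=\frac{\pi}{4\arcsin\sqrt\sigma},$$
so that $\chi(\sigma)<2$ exactly when $\sigma>\sigma_*$. Implied constants may depend on $\sigma$, on the chosen exponent, and on $D$ below. They never depend on $k$, $m$, $W$ or $\varepsilon$. Proofs are in the appendices.

**Theorem 1** *If $\sigma>\sigma_*$, then*
$$\Lambda(\sigma,W,m,\varepsilon)=O\big((W/\varepsilon)^2\log m\big).$$
*If $\sigma\le\sigma_*$, then $\Lambda(\sigma,W,m,\varepsilon)=O((W/\varepsilon)^{\chi}\log m)$ for every $\chi>\chi(\sigma)$. Algorithm 1 attains these bounds.*

There is no residual bias and no dependence on the frequency of the rarest class. The exponent cannot be improved.

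**Theorem 2** *Let $W\ge3/2$ and $\chi<\chi(\sigma)$. For all sufficiently small $\varepsilon$,*
$$\Lambda(\sigma,W,m,\varepsilon)=\Omega\big(\varepsilon^{-\max\{2,\chi\}}\log m\big).$$

For example, the optimal exponent is $2$ at $\sigma=0.15$, about $3.5$ at $\sigma=0.05$, and about $7.8$ at $\sigma=0.01$. For $\sigma<1/2$, the number $1/\chi(\sigma)$ is the harmonic measure of the unit circle, seen from $-\sigma/(1-\sigma)$, in the disk slit along $[0,1]$. The slit carries the spectrum of $N$, and the circle controls the variance of a walk estimator.

Symmetry is not needed for a bound independent of $k$, but it changes the exponent.

**Theorem 3** *Fix $D\ge1$, and replace (1) by the conditions $\max_yr_y\le W$, $p\le D\hat p$, and $z^\top Cz\ge\sigma\sum_j\hat p_jz_j^2$ for all $z\in\mathbb R^k$. Then*
$$O\big((W/\varepsilon)^{2+4/\sigma}\log(W/\varepsilon)\log m\big)$$
*labels, requested in $O(\log(W/\varepsilon))$ rounds, suffice for expected excess error $\varepsilon$. If $\sigma\le1/10$, $W\ge3/2$ and $\varepsilon$ is small, then $\Omega(\varepsilon^{-1/(7\sigma)}\log m)$ labels are necessary.*

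A *round* is a batch of queries chosen before any of its answers is seen. Labeling a sample from a fixed medial distribution takes one round.

**Theorem 4** *There is $c=c(\sigma)>0$ such that every learner using at most $R\ge1$ rounds and at most $n$ expected labels has expected excess error at least $c^R/\log(n+2)$ on some instance in $\mathcal S(\sigma,3/2)$ with $|H|=2$.*

Thus any fixed number of rounds requires at least $e^{\Omega(1/\varepsilon)}$ labels in the worst case over $k$. By Theorems 3 and 4, $\Theta(\log(1/\varepsilon))$ rounds are necessary and sufficient for a polynomial label bound.

## 5. Conclusion

For symmetric positive definite confusion matrices and bounded weights, we have determined the exponent of the label complexity of active learning under label shift, uniformly over the number of classes. The results count labels only, and do not optimize computation or unlabeled data. They are worst-case over the hypothesis class and the noise. The lower bounds beyond $\varepsilon^{-2}$ take $k$ very large in terms of $\varepsilon$. The joint dependence on $k$ and $\varepsilon$, the lower-order factors for $\sigma\le\sigma_*$, and the exact exponent without symmetry remain open.

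## Appendix A. Theorem 1 Proof

### A.1 Deviation Bound

Fix $a<\min\{\sigma,1/2\}$ and $\chi>\chi(a)$ with $\chi\ne2$. Write $\|g\|_1$ for the sum of the absolute coefficients of a polynomial. This norm is submultiplicative. Vector norms are those of $L^2(p)$.

**Theorem 5** *The parameters of Algorithm 1 can be chosen so that, with probability at least $1-\varepsilon/10$ over Step 1, its medians satisfy*
$$\mathbb E\Big[\max_{h\in H}|\widehat{\mathrm{acc}}(h)-\mathrm{acc}(h)|\ \Big|\ \text{Step 1}\Big]\le\frac{2\varepsilon}5 .$$
*The expected number of labels is $O((W/\varepsilon)^2\log m)$ if $\chi<2$, and $O((W/\varepsilon)^\chi\log^6(W/\varepsilon)\log m)$ if $\chi>2$.*

The expected excess error is then at most $4\varepsilon/5+\varepsilon/10$. Theorem 1 follows by taking $a$ close to $\min\{\sigma,1/2\}$ and $\chi$ close to $\chi(a)$.

Step 1 defines a vector $u_h\in[0,1]^k$ for each $h$. Let $S_h$ be the sum over $l<L$ in (2) with $u=u_h$. We bound separately
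$$\Delta_1=\mathrm{acc}(h)-\langle u_h,r\rangle,\qquad\Delta_2=\langle u_h,r\rangle-S_h,\qquad\Delta_3=S_h-\widehat{\mathrm{acc}}(h).$$
These are the errors from subsampling, truncation and random walks.

### A.2 Bounding Subsampling Error

**Lemma 6** *Let $\tau,\delta\in(0,1)$. From $T=\lceil2\tau^{-1}\log(m/\delta)\rceil$ labeled source points, one can compute $f:\mathcal X\times[k]\to[0,\infty)$ with $\mathbb E_Pf(X,y)=p_y$ for all $y$ such that, with probability at least $1-2\delta$,*
$$\mathbb E_P\frac{\mathbf 1\{h(X)=Y\}}{f(X,Y)+\tau}\le4\qquad\text{for all }h\in H.\tag{3}$$

**Proof** Give every hypothesis initial weight $1$. At time $t$, let $\bar h_t(x,y)$ be the weighted fraction of hypotheses with $h(x)=y$. Put $\pi_t(y)=\mathbb E_P\bar h_t(X,y)$ and $f_t(x,y)=p_y\bar h_t(x,y)/\pi_t(y)$, taking $f_t(x,y)=p_y$ if $\pi_t(y)=0$. Draw $(X_t,Y_t)\sim P$ and multiply the weight of $h$ by $1+G_t(h)$, where
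$$G_t(h)=\frac{\tau\mathbf 1\{h(X_t)=Y_t\}}{f_t(X_t,Y_t)+\tau}\in[0,1].$$

The weighted average of $G_t$ is almost surely at most $\tau\pi_t(Y_t)/p_{Y_t}$, which has conditional mean $\tau$. By Markov's inequality, the final total weight is at most $me^{\tau T}/\delta$ with probability at least $1-\delta$.

Let $\bar G_t(h)$ be the mean of $G_t(h)$ given the past. Since $1/(1+x)\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(\tfrac12\sum_{i\le t}\bar G_i(h)\Big)\Big/\prod_{i\le t}(1+G_i(h))$$
is a supermartingale. With probability at least $1-\delta$, its final value is at most $m/\delta$ for every $h$. On both events,
$$\sum_{t\le T}\bar G_t(h)\le2\tau T+4\log(m/\delta)\le4\tau T.$$
Convexity of $x\mapsto1/(x+\tau)$ gives (3) for $f=T^{-1}\sum_tf_t$. ∎

Take $\tau=\varepsilon/(80W)$ and $\delta=\varepsilon/20$, and fix $f$ satisfying (3). To measure class $y$, draw $X$ with density $f(\cdot,y)/p_y$ relative to $P_X$, query its label $Y$, and set
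$$Z_h(y)=\frac{\mathbf 1\{h(X)=Y=y\}}{f(X,y)+\tau}.$$
Its mean is
$$u_h(y)=\frac1{p_y}\mathbb E_P\Big[\mathbf 1\{h(X)=Y=y\}\frac{f(X,y)}{f(X,y)+\tau}\Big]\in[0,1].$$
By (3),
$$\sum_yp_y\mathbb EZ_h(y)^2\le4,\qquad0\le\Delta_1=\mathbb E_P\frac{\tau r_Y\mathbf 1\{h(X)=Y\}}{f(X,Y)+\tau}\le4\tau W=\frac{\varepsilon}{20}.\tag{4}$$

### A.3 Bounding Truncation Error

**Lemma 7** *There are a real polynomial $g$ and $\alpha\in(0,1)$, depending only on $a$ and $\chi$, with*
$$g(-s)=1,\qquad\max_{[0,1]}|g|\le\alpha,\qquad\|g\|_1\le A:=\alpha^{1-\chi}.$$

**Proof** Since $\arctan\sqrt s=\arcsin\sqrt a$, we can choose $\rho<1$ such that $\varphi=\arctan\sqrt{\rho s}$ satisfies $\chi\varphi>\pi/4$. For $t>0$ let
$$E(z)=\cosh\big(t\arctan\sqrt{-\rho z}\big).$$
This is even in the square root, so it is analytic on $|z|<1/\rho$, with real Taylor coefficients. On $[0,1]$ it equals $\cos(t\operatorname{artanh}\sqrt{\rho z})$. Also $E(-s)\ge e^{t\varphi}/2$.

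On the unit disk $|\operatorname{Re}\arctan|\le\pi/4$, so $|E|\le e^{t\pi/4}$. By Cauchy's estimates, the absolute coefficients of $E$ sum to at most $e^{t\pi/4}/(1-\rho)$.

Truncate the series so that the absolute discarded coefficients sum to at most $1$, and divide by the value at $-s$. For large $t$, the result $g$ is bounded on $[0,1]$ by $\alpha=8e^{-t\varphi}<1$, and
$$\|g\|_1/\alpha\le e^{t\pi/4}/(1-\rho)\le\alpha^{-\chi}.\qquad∎$$

Let $L$ be the least integer with $W\alpha^{2L}\le\varepsilon/20$. By (2) and the spectral theorem, $|\Delta_2|\le\varepsilon/20$.

### A.4 Bounding Random Walk Stochasticity

**Lemma 8** *For any $j$, an exact sample from row $j$ of $N$ costs $O(1)$ labels in expectation.*

**Proof** We use the following result of Huber (2016). Given $b>1$, $\eta\in(0,1)$, and a coin of unknown bias $x$ with $bx\le1-\eta$, one can simulate a coin of bias $bx$ with at most $9.5\,b/\eta$ expected flips.

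Our coin labels a point with prediction $j$ and reports whether the label differs from $j$. Its bias is $x=1-B_{jj}\le1-\sigma$. Take $b=1/(1-a)$ and $\eta=(\sigma-a)/(1-a)$. If the simulated coin shows tails, return $j$. Otherwise sample row $j$ of $B$ until a label other than $j$ appears, and return it. Each $y\ne j$ has probability $B_{jy}/(1-a)$. The last stage adds at most $b$ to the expected cost. ∎

A *probe* at a class is a random measurement that can be repeated independently.

**Lemma 9** *Suppose that at each class $y$ we have $G$-probes in $[-1,1]$ with mean $G(y)$, and $F$-probes with mean $F(y)$ and second moment $V(y)$. Assume $\sum_yp_yV(y)\le4$ and $\|F\|,\|G\|\le\beta\le1$. Put $J=\lceil\log_2(1/\beta)\rceil$. Then $\langle F,G\rangle$ has an unbiased estimator with variance at most $50(J+1)\beta^4$ that uses $O((J+1)^2\beta^{-2})$ probes in expectation. The choice of probes does not depend on the values of the $F$-probes.*

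**Proof** For $0\le i<J$, test $i$ at $y$ averages $\lceil8\cdot4^i\log(2/\beta^2)\rceil$ $G$-probes. It passes if the average exceeds $2^{-i}$ in absolute value. By Hoeffding's inequality, the average is within $2^{-i-1}$ of $G(y)$ except with probability $\beta^2$. Test $J$ always passes. Let $e_i(y)$ be the probability that $i$ is the first to pass when the tests are run independently. Then $\sum_ie_i(y)=1$.

A *trial of scale $i$* draws $y\sim p$ and runs tests $0,\dots,i$. If $i$ is the first to pass, it returns the average of $4^J$ $F$-probes times the average of $4^i$ fresh $G$-probes. Otherwise it returns $0$. Its mean is $\sum_yp_ye_i(y)F(y)G(y)$, so the means of the $J+1$ scales sum to $\langle F,G\rangle$.

We claim that $e_i(y)G(y)^2\le9\cdot4^{-i}$. This is clear if $|G(y)|\le3\cdot2^{-i}$. Otherwise $i\ge1$, and test $i-1$ fails with probability at most $\beta^2\le4\cdot4^{-i}$, which gives the claim because $|G|\le1$. The second moment of a trial is therefore at most
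$$\sum_yp_ye_i(y)\big(G(y)^2+4^{-i}\big)\big(F(y)^2+4^{-J}V(y)\big)\le50\cdot4^{-i}\beta^2 .$$

For $i<J$, Markov's inequality gives
$$\sum_yp_ye_i(y)\le p\{|G|>2^{-i-1}\}+\beta^2\le5\cdot4^i\beta^2.$$
The final bound also holds for $i=J$, since $4^J\beta^2\ge1$. As $4^J\beta^2\le4$, a trial uses at most $20\cdot4^i$ $F$-probes in expectation. It uses $O((J+1)4^i)$ $G$-probes.

Average $4^{J-i}$ trials at each scale and add the averages. Each scale contributes variance at most $50\cdot4^{-J}\beta^2\le50\beta^4$ and expected cost $O((J+1)4^J)$. ∎

### A.5 Combining the Bounds

A polynomial $\sum_tc_tz^t$ with $\sum_t|c_t|\le1$ defines a probe at $y$. Choose $t$ with probability $|c_t|$, returning $0$ with the remaining probability. Walk $t$ steps of $N$ from $y$, take a measurement at the endpoint, and multiply it by $\operatorname{sgn}c_t$.

At level $l$, the $F$-probes use the polynomial $g^l/A^l$ and the measurement $Z_h$. The $G$-probes use $g^lq/(A^l\|q\|_1)$ and the measurement $w/W\in[0,1]$. Both mean vectors have norm at most $\beta_l=(\alpha/A)^l=\alpha^{\chi l}$. Since $p$ is stationary for $N$, (4) gives $\sum_yp_yV(y)\le4$. Each probe costs $O(l+1)$ expected labels by Lemma 8.

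Only the values of the $F$-probes depend on $h$, so one set of labels serves all hypotheses. The cost bounds also hold when (3) fails.

Multiply the estimator of Lemma 9 by $W\|q\|_1A^{2l}$. This gives an unbiased estimate of the $l$th summand of (2), with
$$\text{variance }O\big((l+1)W^2\alpha^{4l}\big),\qquad\text{expected cost }O\big((l+1)^3\alpha^{-2\chi l}\big).$$
Average $n_l=\lceil C_1(l+1)^3(W\alpha^{2l}/\varepsilon)^2\rceil$ copies. For a large constant $C_1$, the sum over levels estimates $S_h$ with variance at most $(\varepsilon/20)^2$.

For $l<L$ we have $W\alpha^{2l}/\varepsilon>1/20$, so rounding up costs only a constant factor. One repetition thus uses
$$O\Big((W/\varepsilon)^2\sum_{l<L}(l+1)^6\alpha^{(4-2\chi)l}\Big)$$
expected labels. This is $O((W/\varepsilon)^2)$ if $\chi<2$, and $O(L^6(W/\varepsilon)^\chi)$ if $\chi>2$.

Let $M$ be the least odd integer that is at least $\max\{3,\log_2m\}$. A median deviates by more than $t\varepsilon/20$ only if half of the repetitions do. Chebyshev's inequality and a union bound give, for $t\ge4$,
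$$\Pr\big(\max_h|\Delta_3|>t\varepsilon/20\big)\le m2^Mt^{-M}\le(4/t)^3.$$
Integrating yields $\mathbb E\max_h|\Delta_3|\le6\varepsilon/20$. Adding the bounds on $\Delta_1$ and $\Delta_2$ gives $2\varepsilon/5$. Step 1 costs only $O((W/\varepsilon)\log(m/\varepsilon))$ labels. This proves Theorem 5. ∎

## Appendix B. A Lower Bound for Adaptive Learners

### B.1 Hardness Bound

The letters $a,u,v,w$ are redefined in this appendix. A *random instance* is a distribution over instances sharing the same $P_X$, $Q_X$, $\phi$ and $H$. Call it *$(n,\varepsilon)$-hard* if every learner using at most $n$ expected labels has expected excess error at least $\varepsilon$. Both expectations include the draw of the instance.

Fix $\rho\in(0,1)$. A *gadget* consists of:

- a rational $a\in(0,1)$;
- a permutation $\psi$ of $[d]$ and rationals $\lambda_1,\dots,\lambda_d\in[0,\rho]$;
- linear forms $u,v$ on $\{\pm1\}^d$ with rational coefficients and norm at most $1$ under the uniform measure.

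Let $K$ be the Markov kernel whose step from $\omega$ sets coordinate $i$ to $\omega_{\psi(i)}$ times an independent sign of mean $\lambda_i$. It is doubly stochastic and commutes with negation. It maps the character $\prod_{i\in S}\omega_i$ to $\prod_{i\in S}\lambda_i\omega_{\psi(i)}$. Hence it has norm at most $\rho$ on functions of mean zero, and it is symmetric positive semidefinite if $\psi$ is the identity.

Put $\sigma_0=a$ if $\psi$ is the identity, and $\sigma_0=a-(1-a)\rho$ otherwise. We require $\sigma_0>0$. For $R\in\{1,2,\dots,\infty\}$, define
$$w=(aI+(1-a)K)v,\qquad\Gamma_{ij}=\langle K^iu,K^jw\rangle,\qquad\gamma_R=\sum_{0\le i,j\le R}|\Gamma_{ij}|.$$

**Theorem 10** *There are $c,n_0>0$ depending only on $\rho$ with the following property. Let $\kappa\in(0,1)$, and suppose that*
$$n\ge n_0,\qquad n\gamma_R\le1/200,\qquad a|\langle u,v\rangle|\ge2/n.$$
*Then some random instance with $|H|=2$ is $\big(n/2000,\ c\kappa a|\langle u,v\rangle|/\log n\big)$-hard for learners with at most $R$ rounds. Its instances have uniform $p=\hat p$, weights at most $3/2$, and*
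$$z^\top Cz\ge(1-\kappa)\sigma_0\sum_jp_jz_j^2\quad\text{for all }z.$$
*If $\psi$ is the identity, then $C$ is symmetric.*

Sections B.2 to B.5 prove this theorem. We fix $n$, then take a replication number $M$ large, and finally take $k$ large. All $o(1)$ terms refer to these limits and are uniform over learners.

### B.2 Constructing the Instance

**Types.** Take $M$ independent copies of the chain, with $M$ a perfect square. Replace $u,v,w$ by their sums over the copies divided by $\sqrt M$. This is again a gadget, with the same norms and inner products, so we keep the notation. Call its states *types*, and let $\Omega$ be the set of types.

Let $\ell=\lceil64\sqrt{\log n}/(1-\rho)\rceil$, and let $[x]$ denote $x$ clipped to $[-1/8,1/8]$. If $|x|\le\ell/16$ and $Z$ is centered and $1$-subgaussian, integrating its tail gives
$$\big\|[(x+Z)/\ell]-(x+Z)/\ell\big\|_{L^2}\le n^{-4}.\tag{5}$$
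Define
$$\bar u=[u/\ell],\qquad\bar v=[v/\ell],\qquad\bar w=(aI+(1-a)K)\bar v,\qquad c_0=\langle\bar u,\bar w\rangle.$$
The three functions are odd and bounded by $1/8$. By (5), they are within $n^{-4}$ in $L^2$ of $u/\ell$, $v/\ell$ and $w/\ell$. In particular,
$$|c_0|\le\gamma_R/\ell^2+2n^{-4}.\tag{6}$$

**Marks.** Define a law on $\Omega\times\{\pm1\}^2$ by
$$\nu(\omega,U,V)=\frac{1+U\bar u(\omega)+V\bar w(\omega)+UV(\bar u(\omega)\bar w(\omega)-c_0)}{4|\Omega|}.$$
It is positive, rational, and invariant under negating all three arguments. The type is uniform, and so is the pair $(U,V)$. Given $\omega$, the means of $U$ and $V$ are $\bar u$ and $\bar w$.

**Classes.** Draw a hidden uniform sign $\xi$. The classes are the triples $j=(i,e,f)\in[k/4]\times\{\pm1\}^2$. We call $(e,f)$ the *marks* of $j$, the four classes with index $i$ a *group*, and $(i,-e,-f)$ the *antipode* of $j$.

Take $k$ sufficiently divisible. Independently for each $e$, assign types to the classes $(i,e,+1)$ in uniformly random order and in the exact proportions $\nu(\cdot\mid U=\xi e,V=1)$. Give antipodes opposite types. The empirical law of $(\omega_j,\xi e,f)$ is then exactly $\nu$.

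Set
$$N_{jj'}=\frac{|\Omega|}kK(\omega_j,\omega_{j'}),\qquad B_0=aI+(1-a)N,$$
$$\theta_j=\bar v(\omega_j)+\frac{f-\bar w(\omega_j)}a,\qquad r_j=1+\frac a4\theta_j .$$
The matrix $N$ is doubly stochastic. It annihilates $f-\bar w$, whose average within each type is zero. Therefore $(B_0\theta)_j=f$. Also $\theta$ sums to zero on every group, and $1/2\le r\le3/2$.

**Distributions.** A source point is $X=(j,b)$, where $j$ is uniform and $b$ is an independent Bernoulli$(\kappa)$ variable. The predictor is $\phi(X)=j$. At an *ordinary* point ($b=0$), the label is drawn from row $j$ of $B_0$. At a *tie* point ($b=1$), it is uniform on the group of $j$. The target is the source reweighted by $r_Y$.

The density of $Q_X$ relative to $P_X$ is $1+af/4$ at ordinary points and $1$ at tie points. Thus the unlabeled distributions reveal neither $\xi$ nor the types.

The matrix $kC$ is $(1-\kappa)B_0$ plus $\kappa$ times the orthogonal projection that averages over groups. The quadratic form of $N$ is that of $K$ applied to averages within types. The stated properties of $C$ follow.

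Finally, let $H=\{h_{+1},h_{-1}\}$. The rule $h_e$ predicts $j$ at the ordinary point $(j,0)$, and predicts $(i,e,+1)$ at tie points of group $i$.

### B.3 Reducing Learning to Testing

Write $\beta_U=\mathbb E_\nu[U\theta]$ and $\beta_V=\mathbb E_\nu[V\theta]$. Then $\beta_V=\langle B_0\theta,\theta\rangle\ge0$ and $\beta_U=\langle\bar u,\bar v\rangle-c_0/a$. By (5), (6) and the hypotheses, for large $n$,
$$a|\beta_U|\ge\frac{a|\langle u,v\rangle|-1/n}{\ell^2}\ge\frac{a|\langle u,v\rangle|}{2\ell^2}.\tag{7}$$
Antipodal symmetry gives $\mathbb E_\nu\theta=\mathbb E_\nu[UV\theta]=0$. The average weight of classes with marks $(e,f)$ is therefore
$$\bar r(e,f)=1+\tfrac a4(f\beta_V+\xi e\beta_U).$$

For large $k$, predicting $j$ is optimal at every ordinary point $(j,0)$. We may assume that the output does so, and that at tie points it predicts within the group. Let $\bar e\in[-1,1]$ be the average first mark of its predictions at tie points.

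Call a group *touched* if one of its classes has been queried or returned. With probability $1-o(1)$, at most $\sqrt k$ groups are touched. Condition on $\xi$, the learner's coins, its transcript, and the types in touched groups. The remaining types are still uniformly arranged. Hence each untouched class has conditional mean weight $\bar r(e,f)+o(1)$.

Predicting $j'$ at a tie point contributes $\kappa r_{j'}/(4k)$ to target accuracy. Comparing with the better of $h_{\pm1}$, and using $\beta_V\ge0$, gives
$$\mathbb E[\text{excess error}]\ge\frac{\kappa a|\beta_U|}{16}\big(1-|\mathbb E[\xi\bar e]|\big)-o(1).\tag{8}$$
By (7) and (8), it remains to prove $|\mathbb E[\xi\bar e]|\le1/3$.

### B.4 Reducing Queries to a Gaussian Forest

In the *forest game*, a player creates vertices one at a time. A new root has a uniform hidden type. A new child of an existing vertex $x$ has a type drawn from $K(\omega_x,\cdot)$. Each new vertex displays $(\xi U,V)$, where $(U,V)$ is drawn from $\nu$ given its type.

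**Simulation.** Stop the learner if it would exceed $n/100$ queries. This has probability at most $1/20$. Queries at tie points reveal nothing. A query at $(j,0)$ returns $j$ with probability $a$. Otherwise it returns a class whose type and marks are distributed as those of a child of $j$. Querying the antipode of $j$ is equivalent to querying $j$ and taking the antipode of the answer.

Only boundedly many classes are exposed as $k\to\infty$. Up to $o(1)$ in total variation, each child therefore lies in a uniformly random group that is untouched and is not named in the current batch. Likewise, a class from an unexposed antipodal pair has a fresh type drawn from $\nu$ given its marks. The player obtains such a type by creating roots until the marks match, which takes four attempts on average.

So the player can simulate the learner without knowing $\xi$, using at most $n/20$ vertices in expectation. Stop if it would exceed $n$ vertices, which has probability at most $1/20$. A learner with $R$ rounds creates no vertex of depth greater than $R$. Consequently
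$$|\mathbb E[\xi\bar e]|\le\tfrac1{10}+\mathrm{TV}+o(1),\tag{9}$$
where $\mathrm{TV}$ is the total variation distance between the forest transcripts under $\xi=1$ and $\xi=-1$.

**Controlling the clipping.** Call a type *typical* if $|u|$, $|v|$ and $|Kv|$ are at most $\ell/16$ there. We check that even an adaptive player sees only typical types with high probability.

Let $F$ be one of these three linear forms. For a vertex $z$ and $0\le t<n$, put
$$D_{z,t}=K^tF(\omega_z)-K^{t+1}F(\omega_{\mathrm{parent}(z)}),$$
omitting the second term at a root. Given everything before the creation of $z$, the coordinates of $\omega_z$ are independent signs. Thus $D_{z,t}$ is centered and subgaussian with variance proxy $\rho^{2t}$. A union bound shows that all $|D_{z,t}|\le4\rho^t\sqrt{\log n}$, except with probability $6n^{-6}$.

Writing $x^{(t)}$ for the $t$th ancestor of $x$, we have $F(\omega_x)=\sum_tD_{x^{(t)},t}$. On the event above, every created vertex is therefore typical.

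**Gaussian limit.** Let $\Psi(x)=\mathbb E\,[(x+Z)/\ell]$ be the expected clipped value, where $Z$ is standard normal. Modify the game so that, given the type, $U$ and $V$ are independent signs with means $\Psi(u)$ and $\Psi(w)$.

At a typical type, (5) gives $|\Psi(u)-\bar u|\le n^{-4}$ and $|\Psi(w)-w/\ell|\le n^{-4}$. Applied to one step of $K$, it also gives $|\bar w-w/\ell|\le n^{-4}$. Coupling the games vertex by vertex and using (6), the modification changes each transcript law by at most
$$n(|c_0|+3n^{-4})+6n^{-6}\le1/200+1/n.\tag{10}$$

Now let $M\to\infty$. On each fixed forest, the values $(u_x,w_x)$ converge jointly to a centered Gaussian vector with the same covariance. The probability of any assignment of marks is the expectation of a bounded continuous function of these values. There are finitely many transcripts with at most $n$ vertices, so the transcript laws converge uniformly over strategies.

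The limiting marks can be generated, without knowledge of $\xi$, from the observations
$$(\xi u_x+Z_x,\ w_x+Z'_x),\tag{11}$$
where all $Z_x,Z'_x$ are independent standard normals. It suffices to bound the information in (11).

### B.5 Bounding Adaptive Information

Regard the explored vertices as part of a fixed forest with infinitely many roots and infinitely many children at each vertex. If the nearest common ancestor of $x$ and $x'$ is $x^{(i)}=x'^{(j)}$, then $\operatorname{Cov}(u_x,w_{x'})=\Gamma_{ij}$. Vertices in different trees are independent.

Redefine $\Gamma_{ij}=0$ when $\max\{i,j\}>R$, which does not affect the accessible covariances. Attach an infinite line of artificial ancestors above each root. Put $d_{ij}=\Gamma_{ij}-\Gamma_{i+1,j+1}$, take independent standard normals $\zeta_{z,i,j}$, and define
$$A_x=\sum_{i,j\ge0}|d_{ij}|^{1/2}\zeta_{x^{(i)},i,j},\qquad A'_x=\sum_{i,j\ge0}\operatorname{sgn}(d_{ij})|d_{ij}|^{1/2}\zeta_{x^{(j)},i,j}.$$
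Both fields have variance at most $2\gamma_R$ at every vertex. Summing over the common ancestors of $x$ and $x'$ telescopes:
$$\operatorname{Cov}(A_x,A'_{x'})=\sum_{t\ge0}d_{i+t,j+t}=\Gamma_{ij}.$$

On any set $S$ of at most $n$ vertices, define a centered Gaussian *reference law* with block diagonal covariance
$$\Sigma_S=\big(\operatorname{Cov}(u)+I-\operatorname{Cov}(A)\big)\oplus\big(\operatorname{Cov}(w)+I-\operatorname{Cov}(A')\big).$$
The subtracted matrices have trace at most $2n\gamma_R$, so $\Sigma_S\succeq I/2$. These laws are consistent under restriction, so they define a reference game. That game does not involve $\xi$.

On every accessible $S$, the observations (11) have the law of a reference observation plus the independent shift $\mu=(\xi A,A')$, because the covariances agree.

Fix the player's coins and the shift. In the reference and shifted games, each new observation has the same conditional covariance given the past. The chain rule for relative entropy gives
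$$\mathrm{KL}(\text{reference}\,\|\,\text{shifted})=\tfrac12\mathbb E\big[\mu_S^\top\Sigma_S^{-1}\mu_S\big]\le\mathbb E\|\mu_S\|_2^2,$$
where $S$ is the set explored in the reference game. Indeed, along each exploration order, the squared standardized differences of conditional means sum to $\mu_S^\top\Sigma_S^{-1}\mu_S$ by Cholesky factorization.

In the reference game, $S$ is independent of $\mu$. Averaging over $\mu$ bounds the right side by $4n\gamma_R$. By convexity and Pinsker's inequality, the transcript under either sign is within $\sqrt{2n\gamma_R}\le1/10$ of the reference transcript.

Combining this with (9) and (10),
$$|\mathbb E[\xi\bar e]|\le\tfrac1{10}+\tfrac2{10}+2\big(\tfrac1{200}+\tfrac1n\big)+o(1)\le\tfrac13$$
for large $n$. This proves Theorem 10. ∎

## Appendix C. Theorem 2, Theorem 3 and Theorem 4 Proofs

### C.1 From Two Hypotheses to Many

Given an $(n,\varepsilon)$-hard random instance with two hypotheses, take $d=\lfloor\log_2m\rfloor$ independent copies on disjoint feature and label sets. Give each mass $1/d$ in both domains, and use the product hypothesis class. The conditions on $C$ and $r$ are preserved, and the excess error is the average of the excess errors on the copies.

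A learner for this sum yields a learner for one copy: place that copy at a uniformly random position and simulate the others. The expected excess error is unchanged, and the expected number of real queries is divided by $d$. So the sum is $(dn,\varepsilon)$-hard, and it suffices to prove the lower bounds for $m=2$.

### C.2 Theorem 2

**The exponent 2.** This is the standard coin argument (Kääriäinen, 2006). Take two classes and no shift. With probability $\sigma$, the point is one of two equally likely clean points, one per class, at which $\phi$ is correct. Otherwise $X=(j,e)$ is uniform on $[2]\times\{\pm1\}$, $\phi(X)=j$, and the label is $1$ with probability $(1+\xi e\beta)/2$. Then
$$C=\tfrac\sigma2I+\tfrac{1-\sigma}4\mathbf 1\mathbf 1^\top,$$
which satisfies (1).

Let $H$ contain the Bayes rules for the two signs. Any output has excess error at least $(1-\sigma)\beta(1-\xi\bar e)/2$, where $\bar e\in[-1,1]$ is its correlation with the $\xi=1$ rule on the noisy points. Each query contributes $O(\beta^2)$ relative entropy between the signs. Markov's and Pinsker's inequalities then give $|\mathbb E[\xi\bar e]|\le1/2$ for expected budgets below $c/\beta^2$. Taking $\beta=8\varepsilon/(1-\sigma)$ proves the bound $\Omega(\varepsilon^{-2})$.

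**The exponent $\chi(\sigma)$.** We may assume $\sigma<1/2$. We need a signed measure with very small moments and a much larger Cauchy transform.

**Lemma 11** *For $t>0$, let $\mu_t(d\lambda)=\pi^{-1}\sin(t\operatorname{artanh}\sqrt\lambda)\,d\lambda$ on $[0,1)$. For every integer $j\ge0$ and every $x\in(0,1)$,*
$$\Big|\int\lambda^jd\mu_t\Big|\le e^{-t\pi/4},\qquad\Big|\int\frac{d\mu_t}{x+\lambda}-e^{-t\arctan\sqrt x}\Big|\le\frac{e^{-t\pi/4}}{1-x}.$$

**Proof** The function $\Phi(z)=\exp(-t\arctan\sqrt{-z})$, with the principal square root, is analytic and bounded by $1$ on the unit disk slit along $[0,1)$. Its modulus on the circle, away from $1$, is $e^{-t\pi/4}$. Its boundary values at $\lambda\pm i0$ are $\exp(\pm it\operatorname{artanh}\sqrt\lambda)$.

Integrate $F\Phi/(2\pi i)$ around the slit disk. Boundedness allows indentations at $0$ and $1$ to shrink away. The two sides of the slit contribute $\int F\,d\mu_t$. The circle contributes at most $e^{-t\pi/4}\max_{|z|=1}|F|$ in absolute value. The total is $0$ for $F(z)=z^j$, and $\Phi(-x)$ for $F(z)=1/(x+z)$. ∎

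A signed measure $\mu=\sum_i\mu_i\delta_{\lambda_i}$ on $[0,\rho]$, with finitely many rational atoms, nonzero rational masses and $\sum_i|\mu_i|\le1/2$, defines a gadget as follows. Let $\psi$ be the identity and $s=a/(1-a)$. Choose rationals $b_i$ with $|\mu_i|\le b_i^2\le2|\mu_i|$, and put
$$u=\sum_i\frac{\mu_i}{b_i}\omega_i,\qquad v=\sum_i\frac{sb_i}{s+\lambda_i}\omega_i .$$
Both have norm at most $1$, and $w=a\sum_ib_i\omega_i$. Therefore
$$\Gamma_{ij}=a\int\lambda^{i+j}d\mu,\qquad\langle u,v\rangle=s\int\frac{d\mu}{s+\lambda}.\tag{12}$$

Choose rational $a\in(\sigma,1/2)$ and $\rho\in(s,1)$. Set $\kappa=1-\sigma/a$ and $\varphi=\arctan\sqrt{s/\rho}<\pi/4$. Push $\mu_t$ forward by $\lambda\mapsto\rho\lambda$. By Lemma 11, for large $t$, the expressions in (12) for this measure satisfy
$$\gamma_\infty\le\frac{ae^{-t\pi/4}}{(1-\rho)^2},\qquad\langle u,v\rangle\ge se^{-t\varphi}.$$

Both expressions are continuous under weak convergence of signed measures of bounded total variation on $[0,\rho]$. For $\gamma_\infty$, this follows by domination by $\sum_j(j+1)\rho^j$. Since $\mu_t$ has total variation at most $1/\pi$, a finite rational approximation gives a gadget with
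$$\gamma_\infty\le\frac{e^{-t\pi/4}}{(1-\rho)^2},\qquad\langle u,v\rangle\ge\frac s2e^{-t\varphi}.$$

Choose $t$ so that $e^{t\pi/4}=200n/(1-\rho)^2$. Then $\langle u,v\rangle=\Omega(n^{-4\varphi/\pi})$, and $4\varphi/\pi<1$. Theorem 10 applies for large $n$ and produces instances in $\mathcal S(\sigma,3/2)$. With $n/2000$ expected labels, the expected excess error is $\Omega(n^{-4\varphi/\pi}/\log n)$.

As $a\downarrow\sigma$ and $\rho\uparrow1$, the number $\pi/(4\varphi)$ tends to $\chi(\sigma)$. This proves Theorem 2. ∎

### C.3 Theorem 3

**Upper bound.** Work in $L^2(\hat p)$. Jensen's inequality gives $\|Bz\|^2\le\sum_yp_yz_y^2\le D\|z\|^2$. With $\eta=\sigma/D$, positive definiteness then gives
$$\|I-\eta B\|^2\le1-2\eta\sigma+\eta^2D=1-\sigma^2/D.$$
Put $L=\lceil2D\sigma^{-2}\log(4\sqrt DW/\varepsilon)\rceil$ and $q(z)=(1-(1-\eta z)^L)/z$. Then $r-q(B)w=(I-\eta B)^Lr$ has $L^1(p)$ norm at most $\varepsilon/4$. Also
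$$\|q\|_1\le e^{\eta L}=O\big((W/\varepsilon)^{2/\sigma}\big).$$

Draw $(X,Y)\sim P$. Run a probe from $Y$ as in Section A.5, using the kernel $B$, the polynomial $q/\|q\|_1$ and the measurement $w$. Multiply the result by $\|q\|_1\mathbf 1\{h(X)=Y\}$. This variable is bounded by $W\|q\|_1$, has mean within $\varepsilon/4$ of $\mathrm{acc}(h)$, and costs at most $L$ labels.

By Hoeffding's inequality, $O((W\|q\|_1/\varepsilon)^2\log m)$ copies make the expected maximum sampling error over $H$ at most $\varepsilon/4$. The copies run in parallel in $L$ rounds. The hypothesis with the largest average has expected excess error at most $\varepsilon$.

**Lower bound.** Take $a=1/4$ and a rational $\rho$ with $4\sigma<1-3\rho\le5\sigma$. Then $\sigma_0=(1-3\rho)/4>\sigma$. Put $\kappa=1-\sigma/\sigma_0$.

On coordinates $0,\dots,T$, use a cyclic permutation with $K\omega_0=0$ and $K\omega_i=\rho\omega_{i-1}$ for $i\ge1$. Set
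$$u=\omega_0,\qquad v=(1-3\rho)\sum_{t=0}^T(-3\rho)^t\omega_{T-t}.$$
Then $w=(1-3\rho)\omega_T/4$. Only $\Gamma_{0T}$ is nonzero, so $\gamma_\infty\le\rho^T$, while $|\langle u,v\rangle|=(1-3\rho)(3\rho)^T$.

Let $T$ be the least integer with $200n\rho^T\le1$. For large $n$, Theorem 10 gives excess error $\Omega(n^{-1/\chi'}/\log n)$, where
$$\chi'=1+\frac{\log3}{\log(1/(3\rho))}.$$
For $\sigma\le1/10$ we have $\log(1/(3\rho))\le-\log(1-5\sigma)\le7\sigma$. Hence $\chi'>1/(7\sigma)$. ∎

### C.4 Theorem 4

Take a rational $a\in(\sigma,1)$, $\kappa=1-\sigma/a$, $\rho=1/2$ and $d=2R+1$. Use the gadget (12) for the finite difference
$$\mu=2^{-d-1}\sum_{i=0}^d(-1)^i\binom di\delta_{i/(2d)}.$$
This measure annihilates polynomials of degree at most $2R$, so $\gamma_R=0$. On the other hand,
$$a\langle u,v\rangle=\frac{as\,2^{-d-1}d!\,(2d)^{-d}}{\prod_{i=0}^d(s+i/(2d))}\ge c_1^R$$
for some $c_1=c_1(\sigma)\in(0,1)$.

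For a learner with expected budget $n$, apply Theorem 10 with $n'=\lceil\max\{2000n,\ n_0,\ 2c_1^{-R}\}\rceil$ in place of $n$. Since $\log n'=O(R\log(n+2))$, the expected excess error is at least $c^R/\log(n+2)$ for a suitable $c=c(\sigma)>0$. ∎
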